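# How Much Does Shaking Help? Tight Rates for Prepend-Like Multi-Group Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shaky Prepend adds noise to the multi-group learner Prepend, which improves its guarantee from $n^{-1/3}$ to $n^{-2/5}$. We show that both exponents are exact. A single instance holds Shaky Prepend to $\Omega(n^{-2/5})$ under every threshold and noise distribution, by making the algorithm reconstruct the noise in its own labels. In contrast, for the square loss a fractional step size attains $n^{-1/2}$ with no added noise, and this exponent is also exact.

## 1 Introduction

A natural way to obtain a predictor that serves many overlapping groups is to repair it one group at a time: find a group on which some reference hypothesis does better, hand that group to the hypothesis, and repeat. This is the Prepend algorithm of Tosh and Hsu (2022). Its output is a decision list that records each repair. However, all repairs are chosen on the same sample, and the known guarantee has the slow rate $n^{-1/3}$.

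Zhang, Hsu and Balakrishnan (2026) proposed two modifications. Shaky Prepend perturbs the acceptance test with Laplace noise, and a privacy argument gives the rate $n^{-2/5}$. Its fractional variant moves only part of the way toward the chosen hypothesis and is given the same exponent. Their experiments rank the two ideas differently: the noiseless algorithm can outperform the noisy one, while fractional steps consistently help.

We ask which modification changes the worst-case rate, and by how much. Lower bounds from adaptive data analysis do not settle this, because they rely on a hostile analyst. In Prepend the analyst is a fixed loop that tries to lower the training loss, so one might expect the privacy argument to be loose.

We determine the following rates, up to logarithmic factors, for the square loss and classes of polynomial size. The first row also holds for the zero-one loss. To our knowledge, only the upper bounds in that row were known.

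| Step size | No noise | Best choice of noise |
|---|---|---|
| $\eta=1$ | $n^{-1/3}$ | $n^{-2/5}$ |
| fixed $\eta\in(0,1)$ | $n^{-1/2}$ | $n^{-1/2}$ |

Our contributions are as follows.

**1. We show that no tuning takes Shaky Prepend below $n^{-2/5}$.** One instance defeats all thresholds and noise distributions, even those chosen after seeing the sample, unless the run is exponentially long. On this instance the updates measure the sample's label noise, decode the measurements by a fast Hadamard transform, and write the result into the predictor.

**2. We show that noise does help with full steps.** Noiseless Prepend has error $\Omega(n^{-1/3})$ under every rule for choosing groups and stopping. The bound also shows that the sample complexity $\varepsilon^{-3}\gamma^{-2}$ of Tosh and Hsu is tight for their algorithm, in both the accuracy $\varepsilon$ and the smallest group mass $\gamma$.

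**3. We show that fractional steps help more than noise.** For exp-concave losses, the noiseless algorithm with any fixed $\eta<1$ attains $n^{-1/2}$. For the square loss, adding noise cannot improve this exponent.

### 1.1 Related Work

**Multi-group learning.** The problem was formalized by Rothblum and Yona (2021). The rate $n^{-1/2}$ is attained by a randomized sleeping-experts predictor (Tosh and Hsu, 2022) and, for classification on ordered domains, by a deterministic predictor learned with an ERM oracle (Okoroafor, 2026). Faster rates hold under realizability (Bergam et al., 2026) or a Bernstein condition (Sun et al., 2026). For the square loss, sleeping experts even have regret that does not grow with the horizon (Freund et al., 1997; Chernov and Vovk, 2009). Lower bounds for all learners therefore cannot give our table. Our results concern the Prepend family and quantify its gap to those methods.

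**Lower bounds for adaptive data analysis.** Hardt (2017) showed that the rate $n^{-1/3}$ of the Ladder (Blum and Hardt, 2015) is tight for nearly noiseless leaderboards, and left open whether the rate $n^{-2/5}$ of the Shaky Ladder is optimal. We borrow his idea of sweeping an offset to extract a numerical value from threshold tests. Wang et al. (2016) and Nissim et al. (2018) give lower bounds that apply to noise-adding mechanisms. All of these let the analyst choose queries freely. Reconstruction from Hadamard measurements is due to Dwork and Yekhanin (2008).

**Computation by learning dynamics.** Simulating circuits by local search goes back to Johnson et al. (1988). Abbe and Sandon (2020) simulate algorithms by gradient methods, and Amir et al. (2021) construct distributions on which gradient descent overfits. Our simulation must tolerate unknown noise and spend only a constant number of units of probability mass per gate, since a polynomial overhead could change the exponent.

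**Fast rates from partial steps.** Mixing two predictors produces a negative quadratic term that offsets sampling error. This idea underlies the star algorithm (Audibert, 2007), offset complexities (Liang et al., 2015), and the midpoint estimator (Kanade et al., 2022). We apply it to the fractional stopping rule.

### 1.2 Paper Outline

Section 2 defines the algorithms and a building block for the lower bounds. Section 3 states our results, and Section 4 constructs the main hard instance. Complete proofs are in Appendix A.

## 2 Background

### 2.1 Setting and Notation

An *instance* consists of a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, a finite ordered list $\mathcal G$ of groups $g\subseteq\mathcal X$, and a finite ordered list $\mathcal H$ of hypotheses. We identify groups with their indicators and put $N=|\mathcal G||\mathcal H|$. The loss $\ell$ takes values in $[0,1]$.

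We write $P(g)$ for group mass, $L(f)$ for risk, and $L(f\mid g)$ for conditional risk. A subscript $n$ denotes the empirical version on $n$ i.i.d. examples. We measure error by
$$\mathcal E(f)=\max_{g\in\mathcal G,\,h\in\mathcal H}P(g)\big(L(f\mid g)-L(h\mid g)\big).$$
Our lower bounds use labels in $\{0,1\}$, predictions in $[0,1]$, and the square loss. For binary predictions this is the zero-one loss. The notation $x\pm\epsilon$ stands for a number within $\epsilon$ of $x$.

### 2.2 Prepend-Like Algorithms

Fix a step size $\eta\in(0,1]$. *Applying* a pair $(g,h)$ replaces $f$ by $f+\eta g(h-f)$. The pair's *gain* is
$$\Gamma(g,h)=L_n(f)-L_n\big(f+\eta g(h-f)\big).$$

> **Algorithm 1: Shaky Prepend with general noise**
>
> *Tuning:* a threshold $\lambda$ and two distributions $\mathcal P_\xi,\mathcal P_\mu$ on $\mathbb R$.
>
> Start from $f\in\arg\min_{h\in\mathcal H}L_n(h)$ and repeat the following round.
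> 1. Independently draw $\xi\sim\mathcal P_\xi$ and, for each pair, $\mu_{g,h}\sim\mathcal P_\mu$. Set $\tau_{g,h}=\lambda+\xi-\mu_{g,h}$.
> 2. Call $(g,h)$ *accepted* if $\Gamma(g,h)\ge\tau_{g,h}$.
> 3. Apply the first accepted pair in the lexicographic order of $\mathcal G\times\mathcal H$. If there is none, return $f$.

The *Laplace tunings* have $\lambda\ge0$, $\mathcal P_\xi=\mathrm{Lap}(\sigma)$ and $\mathcal P_\mu=\mathrm{Lap}(2\sigma)$ with $\sigma>0$. They give Shaky Prepend and Fractional Shaky Prepend. The *noiseless tunings* have $\lambda>0$ and $\xi=\mu=0$.

*Group Prepend* starts from the same $f$ and applies a pair of largest gain for as long as that gain is at least $\lambda>0$. For $\eta=1$ and suitable $\lambda$ it attains $\mathcal E(f)=\tilde O(n^{-1/3})$ (Tosh and Hsu, 2022; Zhang et al., 2026). Noise improves the guarantee as follows.

**Theorem 1** (Zhang et al., 2026, Theorem 3). *For $\eta=1$ and a suitable Laplace tuning, with probability at least $1-\beta$, every $g\in\mathcal G$ satisfies*
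$$P_n(g)\Big(L(f\mid g)-\min_{h\in\mathcal H} L(h\mid g)\Big)\lesssim n^{-2/5}\ln n\,\ln^{2/5}(24N/\beta)\,\ln^{1/5}(2nN/\beta).$$

By Hoeffding's inequality for $P_n(g)$, this gives $\mathcal E(f)=\tilde O(n^{-2/5})$.

### 2.3 Label Fluctuations

Our hard instances contain $m$ *data points* $i\in[m]$, each of mass $p$. Put $\zeta=\sqrt{p/n}$. For a parameter $b\in\{0,1\}$, let
$$\Pr[y=1\mid x=i]=\frac12-\frac{b\zeta}{2p},\qquad Z_i=\frac1n\sum_{k:\,x_k=i}(2y_k-1),\qquad Z(T)=\sum_{i\in T}Z_i .$$
If $\hat p_i$ is the empirical mass of $i$, then predicting $\frac12+\theta$ at $i$ contributes
$$\hat p_i\big(\tfrac14+\theta^2\big)-\theta Z_i\ \text{ to }L_n,\qquad p\big(\tfrac14+\theta^2\big)+\theta b\zeta\ \text{ to }L.\tag{1}$$
A predictor that follows the signs of the $Z_i$ therefore looks better than it is. Let $\psi(x)=\min\{\max\{x,0\},1\}$.

**Lemma 1** (Label Fluctuations).

(a) *If $m\to\infty$ and $np\to\infty$, then with probability $1-o(1)$ we have $\sum_i\psi(Z_i/\zeta)\ge0.07m$ and $\|Z\|_1\le2m\zeta$, and also $Z([m])<0$ when $b=1$.*

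(b) *Suppose $\sum_i\psi(Z_i/\zeta)\ge0.07m$ and $\|\hat Z-Z\|_1\le m\zeta/100$. Every set $S$ with $\{i:\hat Z_i>0\}\subseteq S\subseteq\{i:\hat Z_i\ge0\}$ satisfies*
$$|S|\ge m/20,\qquad Z(S)\ge m\zeta/20.\tag{2}$$

## 3 Prepend-Like Algorithms: Tight Rates

Our main result holds for all tunings on one instance.

**Theorem 2.** *Fix $\eta\in(0,1]$ and $A\ge1$. There is $c>0$ such that, for all large $n$, some instance with $N\le n^{O(A)}$ and $\min_gP(g)\ge1/2$ has the following property with probability $1-o(1)$ over the sample.*

*For every tuning, with probability at least $1-n^{-A}$ over the noise, Algorithm 1 either runs for more than $e^{n/2}$ rounds or returns $f$ with*
$$\mathcal E(f)\ge\begin{cases}c\,n^{-2/5}&\text{if }\eta=1,\\ c\,n^{-1/2}/\ln^2n&\text{if }\eta<1.\end{cases}$$
*The first alternative can be omitted for Laplace and noiseless tunings. The error bound also holds for Group Prepend. When $\eta=1$, all hypotheses are binary.*

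**Remark 1.** The tuning may depend on the sample and on $\mathcal D$. By a union bound, the conclusion survives with probability $1-1/n$ even if one makes $n^{A-1}$ runs with different tunings and an oracle selects the best output. Thus no validation criterion improves the exponent.

*Proof sketch.* Take $\eta=1$ and let $w$ be the error we want to force.

**Making the algorithm compute.** A bit is stored in the predictions at two points of mass $O(w)$. A pair $(g,h)$ can be designed to have positive gain only when certain bits are set, and to set another bit when applied. The instance can therefore contain a program with about $1/w$ instructions.

**Measuring the sample.** A *probe* is a pair with gain $u+Z(T)$, where we choose the offset $u$. When $u$ sweeps an interval of length $O(w)$, the expected number of accepted probes is essentially affine in $Z(T)$. Its slope does not depend on the noise distribution. Hence $O(nw^2)$ probes estimate one Hadamard coefficient of $Z$ to accuracy $n^{-1/2}$, and the budget covers $m\asymp1/(nw^3)$ coefficients.

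**Hiding a violation.** The program inverts the transform and writes the estimated signs of the $Z_i$ into $f$. This conceals a true excess risk of order $\sqrt{m/n}\asymp1/(nw^{3/2})$, which equals $w$ when $w\asymp n^{-2/5}$. ∎

### 3.1 Prepend Without Noise

A *best-response run* starts from an empirical risk minimizer. At each step it picks any group $g$ and any $h\in\arg\min_{h'} L_n(h'\mid g)$ of positive gain, and applies $(g,h)$ with $\eta=1$. This covers Group Prepend and the original Prepend with any positive thresholds.

**Theorem 3.** *Consider the zero-one loss and $\eta=1$. There is an absolute constant $c>0$ such that the following hold for large $n$.*

(a) *Let $\gamma=\gamma_n\le1/2$ satisfy $n\gamma^2\to\infty$. There is an instance with $|\mathcal H|=3$, $|\mathcal G|\le n$ and $\min_gP(g)\ge\gamma$ on which, with probability $1-o(1)$, every predictor of every best-response run satisfies*
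$$\max_{g,h}\big(L(f\mid g)-L(h\mid g)\big)\ge c\,(n\gamma^2)^{-1/3}.$$

(b) *For each noiseless tuning there is an instance with $N\le n$ on which Algorithm 1 has $\mathcal E(f)\ge cn^{-1/3}$ with probability at least $0.8$.*

**Remark 2.** Appendix B of Zhang et al. (2026) states a conditional guarantee $\tilde O(n^{-1/3}/\sqrt{P_n(g)})$ for Group Prepend. Part (a) with $\gamma=n^{-1/4}$ shows that this dependence on group size cannot hold. Their argument gives the denominator $P_n(g)$, which is the form we use.

### 3.2 Fractional Steps Improve the Rate

A loss on a convex prediction space is *$\rho$-exp-concave* if $e^{-\rho\ell(\cdot,y)}$ is concave for every $y$. The square loss on $[0,1]$ has $\rho=1/2$.

**Theorem 4.** *Let $\ell$ be $\rho$-exp-concave with $\rho\in(0,1]$, let $\eta\in(0,1)$, and set $\lambda=\sqrt{\eta\ln(2N)/(\rho(1-\eta)n)}$. With probability at least $1-\beta$, Group Prepend and noiseless Algorithm 1 both return $f$ with*
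$$\mathcal E(f)\le7\sqrt{\frac{\ln(2N)}{\rho\,\eta(1-\eta)\,n}}+\frac{6\ln(4N^2/\beta)}{\rho(1-\eta)\,n}.$$

The leading term is smallest at $\eta=1/2$, the fractional value tested by Zhang et al. By Theorem 2, no tuning achieves this rate with full steps, even for the square loss.

## 4 The Hard Instance

Constants may depend on $\eta$, and $n$ is sufficiently large.

### 4.1 Parameters

Put $v=\frac{1-\eta}{2-\eta}$ and $\kappa=1-2v=\frac{\eta}{2-\eta}$. A step from $v$ toward $1$ lands at $1-v$, and a step from $1-v$ toward $0$ lands at $v$. By (1), at data point $i$ these steps gain $\kappa Z_i$ and $-\kappa Z_i$.

For a small constant $c_0\in(0,1)$, fixed below, use the following parameters. Round $m$ down to a power of two.

| | $b$ | $m$ | $p$ | $w$ | $(q_0,q_1)$ |
|---|---|---|---|---|---|
| $\eta=1$ | $1$ | $n^{1/5}$ | $c_0^2/m$ | $2m\zeta$ | $(0,1)$ |
| $\eta<1$ | $0$ | $\sqrt n/\ln^2n$ | $c_0/\sqrt n$ | $2p$ | $(\frac12,\frac12+a)$ |

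Here $a=\zeta/(80p)=o(1)$. In both cases set
$$R=\Big\lceil\Big(\frac{5000}{\kappa}\Big)^2\frac{w^2}{m\zeta^2}\Big\rceil,\qquad\Delta=\frac{10w}{R},\qquad\epsilon=\sqrt{w/n}\,\ln n.$$
Then $\epsilon=o(w)$ and $\epsilon=o(\sqrt m\,\zeta)$. Let $Q$ be the $m\times m$ Walsh–Hadamard matrix, so that $Q^\top Q=mI$, and let $T_j^\pm=\{i:Q_{ji}=\pm1\}$.

### 4.2 Flags and Rules

A *flag* $F$ has a *reward* $u_F\in[-2w,8w]$ and consists of two points $F^0,F^1$ with deterministic labels $0,1$. Their masses are
$$P(F^0)=Kw,\qquad P(F^1)=\frac{\eta^2Kw+u_F}{\eta(2-\eta)},$$
where $K=K(\eta)$ is a large constant. The flag is *lowered* if $f=0$ at both points and *raised* if $f=\eta$ at both. We also add a *sentinel* point $x^\star$ of mass $w$, with $\Pr[y=1\mid x^\star]=3/4$.

A *rule* assigns target values to a set of points, its *domain*. Applying the rule moves $f$ a fraction $\eta$ of the way to these targets, and its gain is the resulting decrease in $L_n$. Rules are assembled from the following parts.

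- A *head* $F$ puts target $1$ on $F^0$ and $F^1$.
- A *condition* $F$ ("$F$ is raised") puts target $\eta$ on $F^0$.
- A *condition* $\neg F$ ("$F$ is lowered") puts target $0$ on $F^1$.
- An *action* puts targets on data points or on the sentinel.

A satisfied condition moves nothing. A rule is *enabled* if it has a head, that head is lowered, and all its conditions hold.

The program has $J=2mR$ *stages*. Each stage $t\in[J]$ corresponds to one of the $2m$ sets $T=T_j^\pm$ and an index $k\in[R]$. It has a flag $Y_t$ with reward $u_k=-2w+k\Delta$. All other flags have reward $5w$. We also write $Y_t$ for the indicator that this flag is raised.

Let $C(T)$ be the sum of $Y_t$ over the $R$ stages belonging to $T$, and define
$$V_j=\Delta\big(C(T_j^+)-C(T_j^-)\big),\qquad\hat Z=\frac{Q^\top V}{\kappa m},\qquad S=\{i:\hat Z_i>0\}.\tag{3}$$
Fix a Boolean circuit of fan-in two, with no unused wires, that maps input wires $z_t=Y_t$ to output wires $o_i=\mathbb 1[i\in S]$. Counting $R$ bits takes $O(R)$ gates. The fast Hadamard transform takes $m\log_2m$ additions and subtractions of $O(\ln n)$-bit integers. Thus $O(mR+m\ln^2n)$ gates suffice. Each wire $z$ receives two flags, $[z=0]$ and $[z=1]$.

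The set $\mathcal R$ of rules is listed below. Here $s,s',s''$ range over $\{0,1\}$, and conditions on the nonexistent flags $D_0$ and $Y_{J+1}$ are omitted.

| Rule | Conditions | Head | Action |
|---|---|---|---|
| probe$_t$ | $D_{t-1},\neg D_t$ | $Y_t$ | target $1$ on $T$ |
| skip$_t$ | $D_{t-1},\neg Y_t$ | $D_t$ | none |
| reset$_t$ | $Y_t,\neg Y_{t+1},\neg D_{t+1}$ | $D_t$ | target $0$ on $T$ |
| finish | $D_J$ | $D_{J+1}$ | none |
| read$_{t,1}$ | $D_{J+1},Y_t$ | $[z_t=1]$ | none |
| read$_{t,0}$ | $D_{J+1},\neg Y_t$ | $[z_t=0]$ | none |
| gate $z=\phi(z',z'')$ | $[z'=s'],[z''=s'']$ | $[z=\phi(s',s'')]$ | none |
| write$_{i,s}$ | $[o_i=s]$ | $E_i$ | target $v+(q_s-v)/\eta$ on $i$ |
| audit | $E_1,\dots,E_m$ | none | target $q_0$ on $[m]$ |
| sentinel | none | none | target $1$ on $x^\star$ |

All targets lie in $[0,1]$. In particular, for $\eta<1$ the write targets equal $\frac{3-2\eta}{4-2\eta}+o(1)$.

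Initially $f=v$ on the data points and $f=0$ elsewhere. A *legal state* is one reached from there by applying enabled rules. Each application raises one flag, and every such execution proceeds as follows.

1. The stages run in order. Each consists of a skip, or of a probe followed by a reset, so it ends with all data points at $v$.
2. The finish rule is applied and the circuit is evaluated.
3. Once $o_i$ is known, the prediction at $i$ is set to $q_{o_i}$.

A legal state is *final* if all $E_i$ are raised. No rule is enabled in a final state. In every other legal state, some rule other than a probe is enabled.

There are $O(n^{2/5})$ flags and rules when $\eta=1$, and $O(\sqrt n)$ when $\eta<1$, with constants independent of $c_0$. In these two cases $w\le2c_0n^{-2/5}$ and $w=2c_0n^{-1/2}$, respectively. The points defined so far, called *program points*, therefore have total mass $O(c_0)$. Fix $c_0$ so that this mass is at most $\eta^6/200$.

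### 4.3 Groups and Hypotheses

The algorithm may combine any group with any hypothesis, so we must make unintended combinations unprofitable. Let $\mathcal R^+=\mathcal R\cup\{\mathrm{boot}\}$, and add the following to the domain:

- two points $x^\circ,x^\bullet$, each with mass $\eta^2/100$ and mean label $\eta$;
- the cube $\{0,1\}^{\mathcal R^+}$, with total mass $1/4$ spread uniformly and label $0$;
- an interval $U$, with the remaining mass (more than $0.7$) spread uniformly and label $0$.

Let $h_0$ equal $v$ on the data points and $0$ elsewhere. For $r\in\mathcal R^+$, let $h_r(\omega)=1-\omega_r$ on the cube. Off the cube, $h_r$ agrees with $h_0$ except as follows.

- For $r\in\mathcal R$, it equals the targets of $r$ on the domain of $r$, and equals $\eta$ at $x^\circ$.
- For $r=\mathrm{boot}$, it equals $1$ at $x^\circ$ and $x^\bullet$.

These hypotheses form $\mathcal H$. They are binary when $\eta=1$.

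The group $g_r$ consists of $x^\circ$, the half-cube $\{\omega_r=1\}$, a subinterval of $U$ of mass $1/2$, and the domain of $r$. For boot, the last part is $\{x^\bullet\}$. Varying the subinterval gives distinct *copies* of $g_r$ with identical gains. A *dummy* group is such a subinterval alone.

With $M=\lceil n^{A+4}\rceil$, the list $\mathcal G$ contains, in this order:

1. $M^5$ dummy groups;
2. $M^3$ copies of $g_{\mathrm{boot}}$;
3. $M^2$ copies of each probe group;
4. $M$ copies of each remaining group other than the sentinel's;
5. one copy of the sentinel's group.

### 4.4 Properties of the Instance

Call a sample *good* if the following hold.

- **(G1)** $\sum_i\psi(Z_i/\zeta)\ge0.07m$, $\|Z\|_1\le2m\zeta$, and $|Z(T_j^\pm)|\le w$ for all $j$.
- **(G2)** At each flag point, at $x^\star$, and (if $\eta<1$) at each data point, both point–label pairs have empirical mass within $\epsilon$ of their true mass.
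- **(G3)** The same holds with tolerance $n^{-1/3}$ for the set of all program points, the point–label pairs at $x^\circ,x^\bullet$, and all subcubes of codimension one or two.

**Lemma 2** (Embedding). *The sample is good with probability $1-o(1)$. On a good sample:*

(a) *The unique empirical risk minimizer is $h_0$, and at $f=h_0$ the pair $(g_{\mathrm{boot}},h_{\mathrm{boot}})$ has strictly the largest gain, up to copies.*

(b) *At $f=h_0$, only pairs $(g_r,h_r)$ with $r\in\mathcal R^+$ can have positive gain.*

(c) *After boot is applied once, followed by any pairs $(g_r,h_r)$ with $r\in\mathcal R$, only pairs of the latter form can have positive gain. Each has the same effect and gain as its rule.*

**Lemma 3** (Gains). *On a good sample, in every legal state:*

(a) *An enabled probe has gain $\Gamma_t=u_k+\kappa Z(T)\pm2\epsilon$, a number determined by the sample and $t$. An enabled skip has gain $5w\pm2\epsilon$. Every enabled rule other than a probe has gain at least $3w$.*

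(b) *A rule that has a head but is not enabled has gain at most $0$. The sentinel has gain at most $2w$. The audit has gain at most $0$ if the state is not final.*

(c) *If the state is final and $S$ satisfies (2), the audit still has gain at most $0$. Yet replacing $f$ by $q_0$ on $[m]$ lowers $L$ by at least $w/40$ if $\eta=1$, and by at least $m/(128000\,n)$ if $\eta<1$.*

**Lemma 4** (Reconstruction). *Fix a good sample and numbers $\Gamma_t=u_k+\kappa Z(T)\pm5\epsilon$. Let $\alpha_1,\dots,\alpha_J$ be i.i.d. from any distribution on $[0,6w]$, and put $Y_t=\mathbb 1[\alpha_t\le\Gamma_t]$. With probability at least $1-e^{-m/2}$, the set $S$ in (3) satisfies (2).*

Pairs with a dummy group always have gain $0$, and applying them changes nothing. Call a round *live* if none of them is accepted, and let $\pi$ be the probability of this event. Let $\tau_r$ be the smallest threshold among the copies of $(g_r,h_r)$. A live round is *regular* if all its thresholds are positive and $\tau_r\le\tau_{r'}$ whenever $g_r$ has more copies than $g_{r'}$.

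**Lemma 5** (Regular Rounds). *If $\pi\ge e^{-n}$, a live round is regular with probability at least $1-2n^2/M$. Every Laplace or noiseless tuning has $\pi\ge e^{-n}$.*

## 5 Conclusion

Noise moves the exponent of Prepend from $1/3$ to exactly $2/5$. For the square loss, fractional steps move it to exactly $1/2$. These are worst-case statements, and the constants in our lower bounds are very small. We leave two questions open.

**Other selection rules.** Theorem 2 treats the order of the groups as part of the instance and uses many groups with identical effects. It does not cover random scanning orders, noisy maximization, or noise distributions that vary across rounds or pairs.

**Structured groups.** The hard instance needs groups that overlap enough to carry a computation. Shaky Prepend may have a better rate for intervals or other simple families.

## A Missing Proofs

### A.1 Proof for Section 2

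*Proof of Lemma 1.* (a) Let $\phi$ be 1-Lipschitz and let $G$ be standard normal. The variable $Z_i/\zeta$ has mean $-b$ and variance $1-b/n$. It is a sum of $n$ i.i.d. terms bounded by $(np)^{-1/2}\to0$. The central limit theorem and the bounded second moment give $\mathbb E\phi(Z_i/\zeta)\to\mathbb E\phi(G-b)$.

Resampling one example changes $\frac1m\sum_i\phi(Z_i/\zeta)$ by at most $(I+I')/(mn\zeta)$, where $I,I'$ indicate whether the old and new examples fall on data points. By the Efron–Stein inequality, this average has variance at most
$$\frac n2\cdot\frac{4mp}{m^2n^2\zeta^2}=\frac2m.$$
It therefore converges in probability to $\mathbb E\phi(G-b)$. Apply this to $\psi(x)$, $|x|$ and $x$, using $\mathbb E\psi(G)\ge\mathbb E\psi(G-1)>0.074$ and $\mathbb E|G-b|\le\sqrt2$.

(b) Since $\psi$ is 1-Lipschitz, $|S|\ge\sum_i\psi(\hat Z_i/\zeta)\ge0.06m$. For each $i$ we also have
$$Z_i\mathbb 1[i\in S]\ge\max\{Z_i,0\}-|\hat Z_i-Z_i|.$$
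Summing gives $Z(S)\ge0.06m\zeta$. ∎

### A.2 Proofs for Section 4

*Proof of Lemma 2.* Lemma 1 gives the first two parts of (G1). For $\eta=1$, the third follows from $\|Z\|_1\le w$. For $\eta<1$, $Z(T)$ averages $n$ centered variables bounded by $1$, each with variance at most $mp\le c_0/\ln^2n$. Bernstein's inequality gives $\Pr[|Z(T)|>w]\le e^{-\Omega(\ln^2n)}$.

The same failure bound holds for each mass in (G2), since these masses are $O(w)$. Hoeffding's inequality handles (G3). A union bound over $O(n^2)$ events shows that the sample is good with probability $1-o(1)$.

We compute the remaining quantities under $\mathcal D$. Each strict comparison has a constant margin, so (G3) transfers it to the sample.

The mass outside the cube and $U$ is at most $\eta^2/40$. Hence $L(h_0)\le1/40$, whereas every $h_r$ loses $1/8$ on the cube.

Throughout the situations in the lemma, $f=0$ on the cube and on $U$. For distinct $r,r'\in\mathcal R^+$, the pair $(g_r,h_{r'})$ loses $\eta^2/16$ on $\{\omega_r=1,\omega_{r'}=0\}$ and gains at most $\eta^2/40$ elsewhere. Its gain is negative.

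At $f=h_0$, each pair $(g,h_0)$ has gain $0$. Boot gains $2\eta^4/100$, while a pair $(g_r,h_r)$ with $r\in\mathcal R$ gains at most $\eta^4/100+\eta^6/200$. This proves (a) and (b).

After boot, $f=\eta$ at $x^\circ$ and $x^\bullet$, which is optimal there. A second boot changes nothing if $\eta=1$ and loses a positive constant otherwise. A pair $(g_r,h_0)$ loses $\eta^6/100$ at $x^\circ$ and gains at most $\eta^6/200$ elsewhere. Finally, for $r\in\mathcal R$, the hypothesis $h_r$ agrees with $f$ on the part of $g_r$ outside the domain of $r$. This proves (c). ∎

*Proof of Lemma 3.* A gain is a sum of contributions from individual points.

**Flags.** A lowered head $F$ contributes
$$\eta(2-\eta)P_n(F^1)-\eta^2P_n(F^0)=u_F\pm2\epsilon.$$
A raised head contributes exactly $0$ if $\eta=1$, and otherwise contributes
$$(1-\eta)^2u_F-2\eta^2(1-\eta)Kw\pm2\epsilon.$$
A satisfied condition contributes $0$. A violated condition moves a prediction a further $\eta^2$ away from its label, so it contributes at most $-\eta^4\min\{P_n(F^0),P_n(F^1)\}$. Choose $K(\eta)$ so that violated conditions, and raised heads when $\eta<1$, each contribute at most $-10w$.

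**Actions.** We claim that the action of a rule with a head always contributes at most $w$, and contributes at least $-w$ when the rule is enabled.

If $\eta=1$, each changed data point contributes $Z_i$ or $-Z_i$. The claim follows from $\|Z\|_1\le w$, and this bound covers the audit too.

If $\eta<1$, (G2) gives $\hat p_i\in[p/2,w]$ and $|Z_i|\le2\epsilon=o(p)$. A write rule touches one data point, so the claim holds for it. In a legal state, each data prediction lies in $\{v,1-v,\frac12,\frac12+a\}$. A step toward $1$ from $v$ contributes $\kappa Z_i$. From any of the other three values, it increases $\theta^2$ in (1) by at least a positive constant, and so contributes $-\Omega(p)\le\kappa Z_i$. A probe's action thus contributes at most $\kappa Z(T)$, with equality when the probe is enabled. In the same way, a reset's action contributes at most $-\kappa Z(T)$, with equality when the reset is enabled. The claim follows from (G1).

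**Part (a).** Add the contributions of the head and the action.

**Part (b).** A rule with a head and a violated condition gains at most $-10w+(8w+2\epsilon)+w<0$.

Suppose instead that its conditions hold but its head is raised. If $\eta<1$, it gains at most $-10w+w$. If $\eta=1$, its flags contribute $0$, and so does its action:

- A probe in this situation has just been applied, because $D_t$ is still lowered.
- A reset has just been applied, because $Y_t,D_t$ are raised and no later flag is.
- A write rule was the last rule to touch its data point, because only one flag of $o_i$ is ever raised.

In each case the predictions already equal their targets.

The sentinel gains at most $P_n(x^\star)\le2w$. For the audit, suppose $j\ge1$ of the flags $E_i$ are lowered. Its conditions contribute at most $-10wj$. If $\eta=1$, its action contributes at most $w$. If $\eta<1$, the unwritten points contribute at most $wj$. A point at $q_0$ contributes $0$, and a point at $q_1$ contributes
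$$\eta(2-\eta)\hat p_ia^2-\eta aZ_i.\tag{4}$$
These terms total at most $2pma^2+2am\zeta=O(m/n)=o(w)$. The audit's gain is therefore negative.

**Part (c).** Now $f=q_1$ on $S$ and $f=q_0$ on $[m]\setminus S$. If $\eta=1$, then by (1) the audit gains $-Z(S)<0$, while the true improvement is $|S|\zeta\ge w/40$.

If $\eta<1$, then by (4) the audit gains at most
$$\eta a\big(4pam-Z(S)\big)=\eta a\big(m\zeta/20-Z(S)\big)\le0.$$
The true improvement is $|S|pa^2=|S|/(6400n)\ge m/(128000\,n)$. ∎

*Proof of Lemma 4.* For $\alpha\in[0,6w]$ and $|z|\le w+5\epsilon$, the number $\alpha-z$ lies in $(-2w,8w)$. Counting grid points gives
$$\Delta\cdot\#\{k\in[R]:\alpha\le u_k+z\}\in\big[\,8w+z-\alpha,\ 8w+z-\alpha+\Delta\,\big].$$
Integrate over the common law of the $\alpha_t$, taking $z=\kappa Z(T)-5\epsilon$ and $z=\kappa Z(T)+5\epsilon$. By monotonicity,
$$-5\epsilon\le\Delta\,\mathbb EC(T)-\big(8w-\mathbb E\alpha_1+\kappa Z(T)\big)\le\Delta+5\epsilon.$$
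The unknown term $\mathbb E\alpha_1$ cancels in $V_j$, so $|\mathbb EV_j-\kappa(QZ)_j|\le\Delta+10\epsilon$.

The $V_j$ are independent. By Hoeffding's lemma, each $V_j-\mathbb EV_j$ is sub-Gaussian with variance proxy $s^2=R\Delta^2/2=50w^2/R$. Hence $\mathbb E\exp\big((V_j-\mathbb EV_j)^2/(4s^2)\big)\le\sqrt2$, and Markov's inequality gives
$$\Pr\big[\|V-\mathbb EV\|_2^2>4s^2m\big]\le(\sqrt2/e)^m\le e^{-m/2}.$$
Outside this event, the choice of $R$ and the bound $\epsilon=o(\sqrt m\,\zeta)$ give
$$\|V-\kappa QZ\|_2\le25w\sqrt{m/R}+10\epsilon\sqrt m\le\kappa m\zeta/100.$$
Since $Q/\sqrt m$ is orthogonal,
$$\|\hat Z-Z\|_1\le\sqrt m\,\|\hat Z-Z\|_2=\|V-\kappa QZ\|_2/\kappa\le m\zeta/100.$$
Lemma 1(b) completes the proof. ∎

*Proof of Lemma 5.* Let $d=M^5|\mathcal H|$ be the number of dummy pairs and put $\Phi=\Pr[\tau_{g,h}>0\mid\xi]$. Then $\pi=\mathbb E\Phi^d$. For any other pair, Jensen's inequality gives
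$$\Pr[\tau_{g,h}>0\mid\text{live}]=\frac{\mathbb E\Phi^{d+1}}{\mathbb E\Phi^d}\ge\pi^{1/d}\ge1-\frac nd.$$
There are at most $2M^3|\mathcal H|$ such pairs. In a live round, some threshold is therefore nonpositive with probability at most $2n/M^2$.

Conditioned on the round being live, the non-dummy thresholds are exchangeable. If $g_r$ has more copies than $g_{r'}$, it has at least $M$ times as many, so $\Pr[\tau_{r'}<\tau_r\mid\text{live}]\le1/M$. A union bound over at most $n^2$ choices of $(r,r')$ proves the first claim.

Noiseless tunings have $\pi=1$. For a Laplace tuning, $\Pr[\xi>2\sigma\ln d]=1/(2d^2)$. Independently, all $d$ dummy variables $\mu_{g,h}$ are below $2\sigma\ln d$ with probability at least $1/2$. Thus $\pi\ge1/(4d^2)\ge e^{-n}$. ∎

### A.3 Proofs for Section 3

*Proof of Theorem 2.* The instance of Section 4 has $N\le2nM^5=n^{O(A)}$, and every group has mass at least $1/2$. Fix a good sample and a tuning.

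A round that is not live neither changes $f$ nor ends the run. If $\pi<e^{-n}$, the run therefore exceeds $e^{n/2}$ rounds with probability at least $1-e^{-n/2}$. Assume from now on that $\pi\ge e^{-n}$, which includes all Laplace and noiseless tunings.

Whether a round is live depends only on its noise, so the noise vectors of successive live rounds are i.i.d. For each stage $t$, reserve an independent such vector. Use it the first time a live round begins, after boot, in a legal state with probe$_t$ enabled. This does not change the law of the run. From the reserved vector define
$$\alpha_t=\min\big\{\max\{\tau_{\mathrm{probe}_t},0\},\,6w\big\}.$$
All probes have the same number of copies, so the $\alpha_t$ are i.i.d.

By Lemmas 4 and 5, with probability at least $1-2n^3/M-e^{-m/2}\ge1-n^{-A}$, two things hold: the first $n$ live rounds are regular, and the bits $\mathbb 1[\alpha_t\le\Gamma_t]$ define a set $S$ satisfying (2). We work on this event. The run described below has $O(\sqrt n)<n$ live rounds, and in each of them only pairs of positive gain can be accepted.

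**The run follows the program.** In the first live round, among pairs of positive gain, boot has the largest gain, the smallest threshold, and the earliest position. So either boot is applied or the run stops.

In a non-final legal state, Lemmas 2 and 3 show that only enabled rules and the sentinel can have positive gain. Some enabled rule has gain at least $3w$. It precedes the sentinel, has a larger gain, and has no larger threshold. So either an enabled rule is applied or the run stops.

If the run stops in any of these situations, then $f(x^\star)=0$, and the sentinel's pair shows that $\mathcal E(f)\ge w/2$. This is at least the claimed bound. We may thus assume that the run reaches a final state.

**The probes record the intended bits.** At the start of stage $t$, the enabled rules are probe$_t$ and skip$_t$. If the probe is applied, then $0<\tau_{\mathrm{probe}_t}\le\Gamma_t$, so $\alpha_t\le\Gamma_t$. If the skip is applied, the probe was scanned earlier and rejected, so
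$$\Gamma_t<\tau_{\mathrm{probe}_t}\le\tau_{\mathrm{skip}_t}\le6w.$$
In that case $\alpha_t>\Gamma_t$. Hence $Y_t=\mathbb 1[\alpha_t\le\Gamma_t]$ for every $t$, and the final state satisfies (2).

**The violation is never repaired.** By Lemma 3, only the sentinel can now have positive gain, and applying it changes no other rule's gain. After $O(1)$ applications, $f(x^\star)\ge0.8$ exceeds the empirical mean label at $x^\star$. The sentinel's gain is then nonpositive too, so the run stops.

The output agrees with $h_{\mathrm{audit}}$ on $g_{\mathrm{audit}}\setminus[m]$. Lemma 3(c) gives $\mathcal E(f)\ge w/40\asymp n^{-2/5}$ if $\eta=1$, and $\mathcal E(f)\gtrsim m/n\asymp n^{-1/2}/\ln^2n$ if $\eta<1$.

**Group Prepend.** By Lemmas 2 and 3, this algorithm also applies boot and then enabled rules until it stops or reaches a final state. At stage $t$ it compares $\Gamma_t$ with the skip's gain $5w\pm2\epsilon$. However ties are broken, $Y_t=\mathbb 1[5w\le\Gamma_t']$ for some $\Gamma_t'=\Gamma_t\pm3\epsilon$. Lemma 4 with the constant $\alpha_t=5w$ gives (2), and the rest of the argument is unchanged. ∎

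*Proof of Theorem 3.* (a) Take $m=\lceil(n/\gamma)^{1/3}\rceil$ data points with $p=\gamma/(10m)$ and $b=1$. Then $m\gamma\to\infty$, $np\to\infty$ and $m=O(\sqrt n)$. Add the following points:

- $F_1,\dots,F_m$, each with mass $1/(10m)$ and label $1$;
- $U$, with mass $\gamma$ and label $0$;
- $W$, with the remaining mass (at least $0.35$) and label $0$.

Let $h_0\equiv0$. For $s\in\{0,1\}$, let $h^s$ predict $s$ on the data points, $0$ on $U$, and $1$ elsewhere. The groups are $g_i=\{U,F_i,i\}$ for $i\in[m]$, followed by $g_*=\{U\}\cup[m]$. Their masses lie in $[\gamma,2\gamma]$.

With probability $1-o(1)$, the unique empirical risk minimizer is $h_0$ and every $F_i$ occurs in the sample. By Lemma 1, we may also assume that $Z([m])<0$ and that at least $0.07m$ of the $Z_i$ are positive.

A best response on $g_i$ predicts $1$ at $F_i$ and an empirical majority label at $i$. Updates on these groups therefore preserve the property that $f(i)=1$ implies $Z_i\ge0$. A best response on $g_*$ predicts $0$ on $[m]$, so its gain is $-\sum_{i:f(i)=1}Z_i\le0$. By induction, $g_*$ is never updated.

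If some $g_i$ has not been updated, then $h^0$ beats $f$ on it by at least $1/(20m\gamma)$ in conditional risk. Otherwise $f(i)=1$ whenever $Z_i>0$, and by (1), $h_0$ beats $f$ on $g_*$ by at least
$$\frac{0.07m\zeta}{2\gamma}\asymp\sqrt{\frac m{n\gamma}}.$$
Both quantities are of order $(n\gamma^2)^{-1/3}$.

(b) Modify the instance by taking $\gamma=1/2$ and $\mathcal H=\{h_0,h^1\}$. In both cases below, $W$ receives the remaining mass.

If $\lambda\ge n^{-1/3}$, remove the data points and keep only $F_1$, with mass $n^{-1/3}/2$, and the single group $\{U,F_1\}$. With probability $1-o(1)$ no pair is accepted, and $\mathcal E(f)=n^{-1/3}/2$.

If $\lambda<n^{-1/3}$, take $m=\lfloor10^{-8}n^{1/3}\rfloor$ and $p=1/(20m)\ge10^6\lambda$. Give each $F_i$ mass $\lambda$, and put $\hat Z_i=Z_i+P_n(F_i)-\lambda$. Then
$$\mathbb E\|\hat Z-Z\|_1\le m\sqrt{\lambda/n}\le m\zeta/1000.$$
By Markov's inequality and Lemma 1, with probability at least $0.9-o(1)$ the run starts at $h_0$, the set $S=\{i:\hat Z_i\ge0\}$ satisfies (2), and $Z([m])<0$.

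The initial gain of $(g_i,h^1)$ is $\lambda+\hat Z_i$. Before the scan first reaches $g_*$, the algorithm therefore applies exactly the pairs $(g_i,h^1)$ with $i\in S$. The two pairs on $g_*$ then have gains $-Z(S)<0$ and $Z([m])-Z(S)<0$. The run stops with $\mathcal E(f)\ge|S|\zeta\gtrsim n^{-1/3}$. ∎

*Proof of Theorem 4.* Put $\chi=\rho(1-\eta)/6$. For a predictor $f$ and a pair $(g,h)$, let $f'=f+\eta g(h-f)$ and
$$X=g(x)\big(\ell(f(x),y)-\ell(h(x),y)\big)\in[-1,1].$$
Let $\Lambda(s)=\ln(1-\eta+\eta e^s)$. Then $\Lambda(0)=0$, $\Lambda'(0)=\eta$, and $\Lambda''(s)\ge\eta(1-\eta)/e$ for $|s|\le1$. Exp-concavity gives
$$\ell(f(x),y)-\ell(f'(x),y)\ge\Lambda(\rho X)/\rho\ge\eta(X+\chi X^2).$$
At termination every gain is below $\lambda$. Writing $\mathbb E_n$ for the sample mean, the output therefore satisfies
$$\mathbb E_n[X+\chi X^2]\le\lambda/\eta\quad\text{for all }(g,h).\tag{5}$$

Now fix $(f,g,h)$ independently of the sample. Since $e^{-u-u^2}\le1-u$ for $|u|\le1/2$,
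$$\mathbb Ee^{-\chi X-\chi^2X^2}\le1-\chi\,\mathbb EX\le e^{-\chi\,\mathbb EX}.$$
By independence and Markov's inequality, with probability at least $1-\delta$,
$$\mathbb EX\le\mathbb E_n[X+\chi X^2]+\frac{\ln(1/\delta)}{\chi n}.\tag{6}$$

For each $B\ge0$, there are at most $N^{B+2}$ triples $(f,g,h)$ in which $f$ is obtained from a hypothesis by $B$ updates. Apply (6) to each with $\delta=\beta(2N)^{-(B+2)}$. The failure probabilities sum to at most $\beta$.

Each update lowers $L_n\in[0,1]$ by at least $\lambda$, so the output has $B\le1/\lambda$. Combining (5) and (6),
$$\mathcal E(f)\le\frac\lambda\eta+\frac{\ln(2N)}{\lambda\chi n}+\frac{\ln(4N^2/\beta)}{\chi n}.$$
For the stated $\lambda$, the second term equals $6\lambda/\eta$, which gives the theorem. ∎
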